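\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\cD}{{\cal D}}
\newcommand{\cN}{{\cal N}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\reals}{\mathbb{R}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Asynchronous Tracking Bound \\ for Time-Varying Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein and Dall'Anese bounded the asymptotic error with which a network of agents, using inexact maps and delayed data, follows the fixed point of a time-varying $\ell_\infty$ contraction. This note proves their theorem, with the same hypotheses and constant, from a single estimate on balls. No auxiliary lemma is used and no delayed recursion has to be solved. The proof works for every block-maximum norm, and an example shows that the constant is optimal. A second example shows that their companion theorem for $\ell_2$ contractions is false as stated, and a corrected version is proved.
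\end{abstract}

\section{Introduction}

Online algorithms often follow the fixed points $\bx^{(*,t)}$ of a sequence of contractions $f^{(t)}$ by taking one step per map:
\begin{equation}\label{eq:sync}
\bx^{(t+1)} = \tilde f^{(t)}(\bx^{(t)}), \qquad t = 1,2,\ldots
\end{equation}
Three effects limit the accuracy: (c1)~the fixed point moves by up to $\sigma$ per step; (c2)~the available map $\tilde f^{(t)}$ differs from $f^{(t)}$ by up to $e_f$; and (c3)~when several agents share the step, they use data that are up to $T_d$ steps old. The main theorem of Bernstein and Dall'Anese \cite[Theorem~2]{BD} handles all three. For $\ell_\infty$ contractions with constant $L<1$, it states that
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\|\bx^{(t)}-\bx^{(*,t)}\| \le \frac{e_f+\sigma(1+LT_d)}{1-L}.
\end{equation}

The proof in \cite{BD}, the only published one we know, estimates nested maxima over agents and neighbors and selects a worst delay at each time. This produces a delayed scalar recursion. A separate lemma follows the selected delays back to the start, bounds the length of the resulting chain, and sums a geometric series. That lemma could be replaced by the sequence result of Feyzmahdavian and Johansson \cite[Lemma~3.1]{FJ}, which dominates such recursions by a geometric sequence of ratio $L^{1/(1+T_d)}$. Bounds for related models are obtained by counting communication cycles \cite{BH} or batches of rounds \cite{Shihab}. All these arguments quantify the transient, which \eqref{eq:main} then discards.

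This note makes two contributions.

\noindent (i) It proves \eqref{eq:main} without analyzing the transient. If the recent errors are at most $r$, then the next one is at most $b+Lr$, where $b$ is the numerator in \eqref{eq:main}. A large $r$ shows that the errors are bounded, and an $r$ just above their upper limit gives the theorem. Both underlying ideas are classical. That mixing blocks never leads out of a product set is the basis of Bertsekas's theory of asynchronous iterations \cite{B83}, \cite[Section~6.2]{BT}. Proving boundedness first and then taking upper limits is the usual pattern of small-gain arguments \cite{JTP}; see \cite{Teel} for delay systems. Our observation is that together they make the rest of the argument in \cite{BD} unnecessary.

\noindent (ii) It settles the other results of \cite{BD}. Theorem~1 and Corollary~1 there are recovered in full. Theorem~3 there, a refinement for the $\ell_2$ norm, cannot be recovered because it is false. We give a linear counterexample with three agents and prove a corrected statement.

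Section~\ref{sec:tracking} lists the assumptions and treats the synchronous case. Section~\ref{sec:async} proves \eqref{eq:main} and its Euclidean variants. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conc} closes the note.

\section{Tracking of Time-Varying Fixed Points}
\label{sec:tracking}

Fix a norm on $\reals^m$ and a nonempty closed set $\cD\subseteq\reals^m$. The assumptions and their numbering follow \cite{BD}.

\begin{assumption}\label{as:contr}
Each $f^{(t)}$ maps $\cD$ into $\cD$ and is $L^{(t)}$-Lipschitz there, with $0<L:=\sup_t L^{(t)}<1$.
\end{assumption}

Let $\bx^{(*,t)}$ be the unique fixed point of $f^{(t)}$ in $\cD$, given by Banach's theorem.

\begin{assumption}\label{as:drift}
The drifts $\sigma^{(t)}:=\|\bx^{(*,t+1)}-\bx^{(*,t)}\|$ have a finite supremum $\sigma$.
\end{assumption}

\begin{assumption}\label{as:approx}
The maps $\tilde f^{(t)}:\cD\to\cD$ satisfy $\|\tilde f^{(t)}(\bx)-f^{(t)}(\bx)\|\le e_f^{(t)}$ on $\cD$, where the numbers $e_f^{(t)}$ have a finite supremum $e_f$.
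\end{assumption}

Throughout, $\bx^{(1)}\in\cD$ is arbitrary and the tracking error is denoted by
\[
a^{(t)}:=\|\bx^{(t)}-\bx^{(*,t)}\|.
\]
The synchronous result \cite[Theorem~1]{BD} is included for completeness and is not used later.

\begin{theorem}\label{thm:sync}
Let $\beta^{(t,\tau)}:=\prod_{\ell=\tau+1}^{t}L^{(\ell)}$, an empty product being $1$. Under Assumptions \ref{as:contr}--\ref{as:approx}, iteration \eqref{eq:sync} satisfies
\[
a^{(t+1)}\le \beta^{(t,0)}a^{(1)}+\sum_{\tau=1}^{t}\beta^{(t,\tau)}\big(e_f^{(\tau)}+\sigma^{(\tau)}\big)
\]
and $\limsup_{t} a^{(t)}\le (e_f+\sigma)/(1-L)$.
\end{theorem}

\begin{proof}
As in \cite{BD}, the triangle inequality through $f^{(t)}(\bx^{(t)})$ and $\bx^{(*,t)}$ gives $a^{(t+1)}\le e_f^{(t)}+L^{(t)}a^{(t)}+\sigma^{(t)}$, and the first claim follows by induction. The second is Theorem~\ref{thm:main} below with one agent and no delay.
\end{proof}

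\section{Asynchronous and Distributed Algorithm}
\label{sec:async}

\subsection{Distributed Computation}

Split $\bx$ into blocks $\bx_1,\ldots,\bx_N$, and split $f^{(t)}$ and $\tilde f^{(t)}$ in the same way. Agent $i$ owns $\bx_i$ and evaluates $\tilde f_i^{(t)}$, which depends on its own block and on the blocks of a set $\cN_i$ of other agents.

A \emph{block-maximum norm} has the form $\|\bx\|=\max_i\|\bx_i\|$, with any norm on each block. The $\ell_\infty$ norm is of this form for every splitting, and any norm is of this form when $N=1$. A ball of such a norm is a product of balls, one for each block.

\subsection{Asynchronous Computation}

At time $t$, agent $i$ holds the value that block $j$ had at a time $D_{i,j}^{(t)}\in\{1,\ldots,t\}$. We set $D_{i,j}^{(t)}=t$ for $j=i$ and for the blocks that agent $i$ does not use. The algorithm is
\begin{equation}\label{eq:async}
\bx_i^{(t+1)}=\tilde f_i^{(t)}(\bz_i^{(t)}),\qquad
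\bz_i^{(t)}:=\Big(\bx_j^{(D_{i,j}^{(t)})}\Big)_{j=1}^{N}.
\end{equation}

\begin{remark}
Since $\tilde f^{(t)}$ is defined only on $\cD$, writing \eqref{eq:async} presupposes that $\bz_i^{(t)}\in\cD$. This is automatic when $\cD$ is a product over the blocks, such as $\reals^m$. It serves only to make the bounds of Assumptions \ref{as:contr} and \ref{as:approx} available at the delayed arguments, where \cite{BD} also applies them.
\end{remark}

\begin{assumption}\label{as:delay}
The largest delay $T_d:=\sup_{t,i,j}\big(t-D_{i,j}^{(t)}\big)$ is finite.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:contr}--\ref{as:delay} hold for the $\ell_\infty$ norm, or for any other block-maximum norm. Then the iterates \eqref{eq:async} satisfy
\[
\limsup_{t\to\infty}a^{(t)}\le\frac{b}{1-L},\qquad b:=e_f+\sigma(1+LT_d).
\]
\end{theorem}

\begin{proof}
Suppose that $t$ and $r$ satisfy
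\begin{equation}\label{eq:window}
a^{(s)}\le r\quad\text{for } \max\{1,t-T_d\}\le s\le t.
\end{equation}
The fixed point moves by at most $\sigma$ per step, so these iterates $\bx^{(s)}$ lie in the closed ball of radius $r+\sigma T_d$ about $\bx^{(*,t)}$. The ball is a product, so it also contains every $\bz_i^{(t)}$. Since $f^{(t)}$ fixes $\bx^{(*,t)}$, for every $i$ we get
\begin{align*}
&\|\bx_i^{(t+1)}-\bx_i^{(*,t+1)}\|\\
&\qquad\le e_f+\|f_i^{(t)}(\bz_i^{(t)})-f_i^{(t)}(\bx^{(*,t)})\|+\sigma\\
&\qquad\le e_f+L(r+\sigma T_d)+\sigma .
\end{align*}
Thus \eqref{eq:window} implies $a^{(t+1)}\le b+Lr$.

For $r=\max\{a^{(1)},b/(1-L)\}$ we have $b+Lr\le r$. By induction no error exceeds this $r$, so $E:=\limsup_t a^{(t)}$ is finite. Any $r>E$ satisfies \eqref{eq:window} for all large $t$, whence $E\le b+Lr$. Letting $r\downarrow E$ gives $E\le b/(1-L)$.
\end{proof}

\begin{remark}
A rate is not needed, but the same implication gives one when combined with the geometric sequence of \cite{FJ}. Let $\rho:=L^{1/(1+T_d)}$ and $B:=b/(1-L)$. The choice $r=B+a^{(1)}\rho^{t-1-T_d}$ has $b+Lr=B+a^{(1)}\rho^{t}$. Induction therefore yields $a^{(t)}\le B+a^{(1)}\rho^{t-1}$ for all $t$.
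\end{remark}

We turn to Euclidean contractions. The next statement contains \cite[Corollary~1]{BD}, which has $m\ge N$ in place of $N$ and the smaller $\ell_\infty$ error on the left.

\begin{corollary}\label{cor:l2}
Let Assumptions \ref{as:contr}--\ref{as:delay} hold for the $\ell_2$ norm, with $L\sqrt N<1$. Then
\[
\limsup_{t\to\infty}\max_i\|\bx_i^{(t)}-\bx_i^{(*,t)}\|_2
\le\frac{e_f+\sigma(1+L\sqrt N\,T_d)}{1-L\sqrt N}.
\]
\end{corollary}

\begin{proof}
The block-maximum norm $|\bx|:=\max_i\|\bx_i\|_2$ satisfies $|\bx|\le\|\bx\|_2\le\sqrt N|\bx|$. In this norm the maps are $L\sqrt N$-Lipschitz, the drifts are at most $\sigma$, and the approximation errors are at most $e_f$. Apply Theorem~\ref{thm:main}.
\end{proof}

Let $N_d:=\sup_{t,i}\#\{j: D_{i,j}^{(t)}<t\}$ be the largest number of stale blocks in one update. Theorem~3 of \cite{BD} asserts that \eqref{eq:main} holds for the $\ell_2$ norm with $L$ replaced by $L\sqrt{N_d+1}$, whenever that number is below $1$. Its proof takes for granted that the blocks of an $L$-Lipschitz map have Lipschitz constants with $\sum_iL_i^2=L^2$. This fails already for $f(\bx)=L\bx$ with $N\ge2$, and Section~\ref{sec:counter} refutes the assertion itself. Different agents evaluate their maps at different points, and the result becomes true when the constants are measured agent by agent.

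\begin{theorem}\label{thm:l2}
Let Assumptions \ref{as:contr}--\ref{as:delay} hold for the $\ell_2$ norm. Suppose that, on $\cD$ and for all $t$, the block $f_i^{(t)}$ is $L_i$-Lipschitz and $\|\tilde f_i^{(t)}(\bx)-f_i^{(t)}(\bx)\|_2\le e_i$. Put
\[
\Gamma:=\Big((N_d+1)\sum_iL_i^2\Big)^{1/2},\qquad
\hat e:=\Big(\sum_ie_i^2\Big)^{1/2}.
\]
If $\Gamma<1$, then
\[
\limsup_{t\to\infty}\|\bx^{(t)}-\bx^{(*,t)}\|_2\le\frac{\hat e+\sigma(1+\Gamma T_d)}{1-\Gamma}.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:window}. The blocks of $\bz_i^{(t)}$ come from at most $N_d+1$ iterates, each within $r+\sigma T_d$ of $\bx^{(*,t)}$. Adding squares, as in \cite{BD}, gives $\|\bz_i^{(t)}-\bx^{(*,t)}\|_2^2\le(N_d+1)(r+\sigma T_d)^2$. Hence
\[
\|\bx_i^{(t+1)}-\bx_i^{(*,t)}\|_2\le e_i+L_i\sqrt{N_d+1}\,(r+\sigma T_d).
\]
The triangle inequality in $\reals^N$ and Assumption~\ref{as:drift} now give $a^{(t+1)}\le\hat e+\Gamma(r+\sigma T_d)+\sigma$. The last paragraph of the proof of Theorem~\ref{thm:main} applies with $\Gamma$ in place of $L$ and $\hat e+\sigma(1+\Gamma T_d)$ in place of $b$.
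\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Equality in the Tracking Bound}

Fix $L\in(0,1)$, $\sigma,e_f\ge0$ and an integer $T_d\ge0$. On $\cD=\reals^2$ with the $\ell_\infty$ norm, take two agents with
\[
f_i^{(t)}(\bx)=\sigma t+L(x_{3-i}-\sigma t),\qquad \tilde f_i^{(t)}=f_i^{(t)}-e_f .
\]
Let each agent read the other's value from time $\max\{1,t-T_d\}$. The fixed point is $(\sigma t,\sigma t)$, and Assumptions \ref{as:contr}--\ref{as:delay} hold with the given constants.

Starting from $\bx^{(1)}=(0,0)$, the two coordinates remain equal. For $t>T_d$, their common lag $y^{(t)}:=\sigma t-x_i^{(t)}$ obeys
\[
y^{(t+1)}=\sigma+e_f+L\big(y^{(t-T_d)}+\sigma T_d\big)=b+Ly^{(t-T_d)}.
\]
So $y^{(t)}\to b/(1-L)$ along each residue class modulo $T_d+1$. The bound of Theorem~\ref{thm:main} is therefore attained for all values of the parameters.

\subsection{Divergence for a Euclidean Contraction}
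\label{sec:counter}

Take three agents with scalar blocks and $\cD=\reals^3$. With indices modulo $3$, let $\tilde f^{(t)}=f^{(t)}=f$, where
\[
f_i(\bx)=\tfrac29\,(x_{i+1}-2x_i-2x_{i+2}).
\]
The three cyclic shifts of $(-2,1,-2)$ are orthogonal and have length $3$, so $f$ is $\frac23$ times an orthogonal map. Thus $L=\frac23$ in the $\ell_2$ norm, the fixed point is the origin, and $\sigma=e_f=0$.

For $t\ge2$, let agent $i$ receive $x_{i+1}$ one step late and $x_{i+2}$ on time. Then $T_d=N_d=1$ and $L\sqrt{N_d+1}=\sqrt{8/9}<1$, so \cite[Theorem~3]{BD} predicts convergence to the origin.

However, from $\bx^{(1)}=(1,1,1)$ one obtains $\bx^{(t)}=(-1)^{t-1}c_t\,(1,1,1)$, where $c_1=1$, $c_2=\frac23$ and, for $t\ge2$,
\[
c_{t+1}=\tfrac89c_t+\tfrac29c_{t-1}\ge\tfrac{10}{9}\min\{c_t,c_{t-1}\}.
\]
The minimum of two consecutive terms grows by a factor of at least $\frac{10}9$ every two steps. Hence $\|\bx^{(t)}\|_2\to\infty$.

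\section{Conclusion}
\label{sec:conc}

The asynchronous tracking bound of \cite{BD} follows from one estimate on balls, used once for boundedness and once at the upper limit. The bound holds in every block-maximum norm and cannot be improved in general. For Euclidean contractions, the condition $L\sqrt{N_d+1}<1$ does not ensure stability, whereas the conditions of Corollary~\ref{cor:l2} and Theorem~\ref{thm:l2} do. We have not determined the exact Euclidean threshold for given $N_d$ and $T_d$.

\begin{thebibliography}{9}

\bibitem{BD}
A.~Bernstein and E.~Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2018. Numbering as in arXiv:1804.09768.

\bibitem{FJ}
H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' \emph{J. Mach. Learn. Res.}, vol.~24, no.~158, pp.~1--75, 2023. Numbering as in arXiv:2109.04522.

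\bibitem{BH}
G.~Behrendt and M.~Hale, ``Technical report: A totally asynchronous algorithm for tracking solutions to time-varying convex optimization problems,'' arXiv:2110.06705, 2021.

\bibitem{Shihab}
I.~F. Shihab, ``Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming,'' arXiv:2604.18615, 2026.

\bibitem{B83}
D.~P. Bertsekas, ``Distributed asynchronous computation of fixed points,'' \emph{Math. Programming}, vol.~27, pp.~107--120, 1983.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{JTP}
Z.-P. Jiang, A.~R. Teel, and L.~Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Systems}, vol.~7, pp.~95--120, 1994.

\bibitem{Teel}
A.~R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Automat. Control}, vol.~43, pp.~960--964, 1998.

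\end{thebibliography}

\end{document}
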